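# The Minimal Complexity of Learning to Play Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two finite automata play a repeated game. Each is told only its own payoffs, through its starting state, and their play must converge to a supported $\varepsilon$-Nash equilibrium of every stage game. Sadzik [15] studied coordination among the smallest such automata. We ask how large they are. For two-by-two games the answer is $(1+o(1))\,\varepsilon^{-1}\sqrt{\ln 2\cdot\ln(1/\varepsilon)}$ states. The square root arises because the players need a clock but can split it between them. The answer, including the constant, is the same if equilibrium is required only most of the time and with any fixed probability above one half. For two-player games of every other fixed size we find the exact order, which is a pure power of $1/\varepsilon$.

## 1 Introduction

Suppose that two agents repeatedly play a variant of matching pennies, each knowing only her own payoffs. The equilibrium mixture of each agent is determined by the payoffs of the other. To reach equilibrium, therefore, they must exchange what they know through their actions. If they are machines, they must also store this information during the exchange and notice when the exchange is over. How large must the machines be?

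The question comes from Sadzik [15]. He models a learning strategy as a single automaton that serves for all stage games, so that payoffs affect only its starting state. His first theorem shows that the smallest automata that converge to a supported $\varepsilon$-Nash equilibrium in all two-by-two games come in very many incompatible versions. He does not determine their size. His arguments place it between the orders $1/\varepsilon$ and $(1/\varepsilon)\log(1/\varepsilon)$, and we know of no better bounds.

Our main result is that neither order is correct. The minimal number of states is asymptotic to

$$\frac1\varepsilon\sqrt{\ln 2\cdot\ln\frac1\varepsilon}.$$

Each agent needs about $(\ln 2)/\varepsilon$ states to hold her indifference point. The pair needs a further factor of $\log_2(1/\varepsilon)$ to keep time. This factor is paid only once, and the agents can divide it between them with a vanishing loss. Random transitions and a chance of failure below one half do not reduce it.

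We then show that two-by-two games are exceptional. With any other numbers of actions, the minimal complexity is of order $\varepsilon^{-d}$ for an explicit integer $d$. In $n$-by-$n$ games with $n\ge3$, $d=n^2-n-1$.

One related line of work concerns the memory of uncoupled dynamics. Hart and Mas-Colell [11] show that finite memory suffices for convergence to approximate equilibrium. For *pure* equilibria, Babichenko [3] characterizes the minimal number of states, and Jaggard, Lutz, Schapira and Wright [12] characterize the minimal recall of randomized dynamics. The latter list mixed equilibria as a further direction. In these models the updating rule may depend on the player's payoffs, so storing the payoffs is free.

A second line bounds the *time* to equilibrium by communication complexity (Conitzer and Sandholm [7], Hart and Mansour [10], Babichenko and Rubinstein [4], Göös and Rubinstein [9]). Space-bounded communication is studied by Brody et al. [5] and by Arunachalam and Podder [2]. There, too, each party can consult her input at no cost. In Sadzik's model the payoffs, the received messages and the clock all compete for the same states.

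Section 2 sets out the model. Section 3 states the results for almost sure convergence, and Section 4 relaxes the convergence requirement. All proofs are in Section 5.

## 2 Framework

Let $\mathcal G^{m,n}$ be the set of games $(g_1,g_2)$ in which player 1 has $m$ actions, player 2 has $n$ actions, and payoffs lie in $[0,1]$. A pair of mixed strategies is a *supported $\varepsilon$-Nash equilibrium* if every action played with positive probability loses strictly less than $\varepsilon$ relative to a best reply. The stage game is repeated forever, and realized actions are public.

**Definition 1** (Sadzik [15]) An *uncoupled learning strategy* $L_i=\{\Omega_i,s_i,\phi_i,\pi_i\}$ has a finite state space $\Omega_i$ and starts in a state $s_i(g_i)$. In state $\omega$ it plays the mixed strategy $\pi_i(\omega)$. After the action profile $a$ it draws its next state from $\phi_i(\omega,a)\in\Delta(\Omega_i)$. Its *complexity* is $|\Omega_i|$.

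All learning strategies below are uncoupled, and the two players randomize independently. The pair of states is thus a Markov chain on $\Omega_1\times\Omega_2$ whose transition probabilities do not depend on the game. *Stage play* is the pair of mixed strategies prescribed by the current states.

**Definition 2** A pair $(L_1,L_2)$ is *$\varepsilon$-convergent* over $\mathcal G^{m,n}$ if in every game, with probability one, stage play is eventually constant and equal to a supported $\varepsilon$-Nash equilibrium.

Since stage play takes finitely many values, this is Definition 3 of [15].

**Example 1** (Shift registers, adapted from the proof of Theorem 2 in [15]) Suppose that each player holds one of $N$ labels, written as a binary word of length $\ell=\lceil\log_2N\rceil$. In each round she plays the first letter of her word, deletes it, and appends the opponent's action. She also counts the rounds. After $\ell$ rounds the labels have been exchanged. Each player uses $O(N\log N)$ states.

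## 3 Strong Convergence

### 3.1 Two-by-Two Games

Put
$$\Lambda(\varepsilon)=\frac{\ln2\cdot\ln(1/\varepsilon)}{\varepsilon^2}.$$

**Theorem 1** *For every $\eta>0$ there is $K$ such that, for all sufficiently small $\varepsilon$:*

*i) The complexities of any $\varepsilon$-convergent pair over $\mathcal G^{2,2}$ satisfy $c_1c_2\ge(1-\eta)\Lambda(\varepsilon)$.*

*ii) If $c_1,c_2\ge K/\varepsilon$ and $c_1c_2\ge(1+\eta)\Lambda(\varepsilon)$, there is an $\varepsilon$-convergent pair over $\mathcal G^{2,2}$ with complexities at most $c_1$ and $c_2$. Its transitions are deterministic, and its stage play is constant after $O(\log(1/\varepsilon))$ rounds.*

**Corollary 1** *Let $c(\varepsilon)$ be the least $c$ for which two learning strategies of complexity at most $c$ are $\varepsilon$-convergent over $\mathcal G^{2,2}$. Then*
$$c(\varepsilon)=(1+o(1))\,\frac1\varepsilon\sqrt{\ln2\cdot\ln\frac1\varepsilon}.$$

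**Remark 1** As in Section 3.1 of [15], we do not require learning strategies to be rational. Part i) applies in particular to Sadzik's Bayesian equilibrium strategies, extended to all games. We do not know whether Bayesian equilibrium strategies can attain the bound.

Here is an outline of the argument. There are about $N=(\ln2)/\varepsilon$ indifference points that call for different play by the opponent. This gives $N^2$ games, which must use disjoint parts of $\Omega_1\times\Omega_2$. From one starting state, player 1 must be steerable to $N$ different destinations. We show that for most destinations this takes a set of about $\log_2N$ states, whatever the transition probabilities. Hence $c_1c_2$ is at least about $N^2\log_2N\sim\Lambda(\varepsilon)$.

For the converse, we replace the two counters of Example 1 by one shared counter. Player 1 counts the rounds within a block, and player 2 counts the blocks. The difficulty is that player 2 must recognize the end of a block without knowing when to expect it. We encode the labels so that a certain marker never occurs in them, a device familiar from synchronization codes (Gilbert [8]). Player 2 can then detect and remove the marker within her ordinary register, at almost no cost in states.

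### 3.2 Larger Games

Define
$$d(m,n)=\begin{cases}(m-1)n-1&\text{if } n\ge3,\\ m-1&\text{if } n=2.\end{cases}$$

**Theorem 2** *Fix $m,n\ge2$ with $(m,n)\ne(2,2)$, and put $d_1=d(m,n)$ and $d_2=d(n,m)$. There is $K$ such that, for all sufficiently small $\varepsilon$:*

*i) The complexities of any $\varepsilon$-convergent pair over $\mathcal G^{m,n}$ satisfy $c_i\ge\varepsilon^{-d_i}/K$ for $i=1,2$.*

*ii) Some $\varepsilon$-convergent pair with deterministic transitions has $c_i\le K\varepsilon^{-d_i}$ for $i=1,2$.*

For example, three-by-three games require $\Theta(\varepsilon^{-5})$ states.

The number $(m-1)n-1$ is the dimension of player 1's payoffs up to scale and constants added to columns. So against an opponent with at least three actions, the starting state must record essentially all strategically relevant information. However, a bounded number of rounds suffices to agree on the supports of an equilibrium. After that, each player can forget part of what she knows, and the freed states pay for a clock. Only in two-by-two games is there too little to forget.

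## 4 Convergence Most of the Time

One might suspect that the clock is needed only because Definition 2 tolerates no error. We now weaken that definition in two ways at once.

**Definition 3** For $0<\rho\le1$, a pair is *weakly $(\varepsilon,\rho)$-convergent* if in every game, with probability at least $\rho$, the lower limit of the fraction of rounds in which stage play is a supported $\varepsilon$-Nash equilibrium exceeds $1/2$.

This covers Sadzik's convergence $1-\delta$ of the time for every $\delta<1/2$.

**Theorem 3** *Fix $0<\rho\le1$ and $\eta>0$, and let $r=\lfloor1/\rho\rfloor$. There is $K$ such that, for all sufficiently small $\varepsilon$:*

*i) The complexities of any weakly $(\varepsilon,\rho)$-convergent pair over $\mathcal G^{2,2}$ satisfy $c_1c_2\ge(1-\eta)\Lambda(\varepsilon)/r$.*

*ii) If $c_1,c_2\ge K/\varepsilon$ and $c_1c_2\ge(1+\eta)\Lambda(\varepsilon)/r$, there is a pair with complexities at most $c_1$ and $c_2$ that, in every game in $\mathcal G^{2,2}$, settles on a supported $\varepsilon$-Nash equilibrium with probability at least $1/r\ge\rho$.*

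**Corollary 2** *The minimal common complexity for weak $(\varepsilon,\rho)$-convergence over $\mathcal G^{2,2}$ is $(1+o(1))\,c(\varepsilon)/\sqrt{\lfloor1/\rho\rfloor}$.*

Thus playing an equilibrium 51% of the time, with probability 51%, takes asymptotically as many states as settling on one for sure.

## 5 Appendix

### 5.1 Theorems 1 and 3

Call the two actions 0 and 1, and identify a mixed strategy with the probability of action 1. For $p\in[0,1]$ put
$$\mu(p)=\max\{p,1-p\},\qquad J(p)=\{z\in[0,1]:|z-p|<\varepsilon\mu(p)\}.$$
The first lemma is a version of Lemma 2 in [15], with the constant computed.

**Lemma 1** *There are sets $C\subset[0,1]$ and $P\subset[\varepsilon,1-\varepsilon]$, each of size $(\ln2)/\varepsilon+O(1)$, such that $C$ meets $J(p)$ for every $p\in[0,1]$, and the sets $J(p)$, $p\in P$, are pairwise disjoint.*

**Proof.** Let $h(p)=\int_0^pdz/\mu(z)$, so that $h(1)=2\ln2$. Since $\mu$ is 1-Lipschitz,
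$$|h(z)-h(p)|<\ln(1+\varepsilon)\ \Longrightarrow\ z\in J(p)\ \Longrightarrow\ |h(z)-h(p)|<-\ln(1-\varepsilon).$$
Both thresholds equal $\varepsilon+O(\varepsilon^2)$. For each of the two sets, take points equally spaced in the coordinate $h$, with a suitable spacing $2\varepsilon+O(\varepsilon^2)$. ∎

The next lemma uses a random assignment, in the manner of color-coding and random separation [1, 6].

**Lemma 2** *Fix $L_1$, a starting state, and pairwise disjoint sets $F_1,\dots,F_k\subset\Omega_1$. Suppose that for each $j$ there are an opponent and a set $U_j\subset\Omega_1$ of at most $\kappa$ states such that, with probability at least $\alpha$, $L_1$ visits $F_j$ before its first exit from $U_j$. Then $k\le\kappa2^\kappa/\alpha$.*

**Proof.** Moves are simultaneous. So, given the entire past and the opponent's current action $a$, the next state of $L_1$ has distribution
$$Q_a(\omega,\cdot)=\sum_{a_1}\pi_1(\omega)(a_1)\,\phi_1(\omega,(a_1,a)),$$
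where $\omega$ is its current state. Any opponent therefore induces a randomized, history-dependent policy in a finite Markov decision process with two actions.

In such a process, the maximal probability of reaching a given set is attained by a deterministic stationary policy (Puterman [14], Chapter 7). Apply this with target $F_j\cap U_j$, after making the states outside $U_j$ absorbing. We obtain $\sigma_j:U_j\to\{0,1\}$ under which $L_1$ visits $F_j$ before leaving $U_j$ with probability at least $\alpha$.

Now draw $\sigma:\Omega_1\to\{0,1\}$ uniformly at random and run the chain $Q_{\sigma(\omega)}(\omega,\cdot)$ from the starting state. Let $V$ consist of the first $\kappa$ distinct states visited, or of all visited states if there are fewer. With probability at least $2^{-\kappa}$, $\sigma$ agrees with $\sigma_j$ on $U_j$. Hence $V$ meets $F_j$ with probability at least $\alpha2^{-\kappa}$. But $V$ meets at most $\kappa$ of the disjoint sets, so $k\alpha2^{-\kappa}\le\kappa$. ∎

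**Proof.** (Theorems 1 and 3, part i) It suffices to treat Theorem 3, since Theorem 1 i) follows from the case $\rho=1$.

**Step 1.** For $p,q\in P$ consider the game with
$$g_1(0,0)=\frac p{\mu(p)},\quad g_1(1,1)=\frac{1-p}{\mu(p)},\quad g_2(0,1)=\frac q{\mu(q)},\quad g_2(1,0)=\frac{1-q}{\mu(q)},$$
and all other payoffs zero. Against the mixture $z$, the advantage of action 1 is $(z-p)/\mu(p)$ for player 1 and $(q-z)/\mu(q)$ for player 2.

There is no pure equilibrium, and the wrong reply to a pure action loses at least $\varepsilon$. So in a supported $\varepsilon$-Nash equilibrium both players mix, and the equilibrium lies in $J(q)\times J(p)$. These rectangles are pairwise disjoint.

**Step 2.** Let $E_{pq}$ be the event that the lower frequency of rounds with stage play in $J(q)\times J(p)$ exceeds $1/2$. These events are disjoint, and they are unaffected by deleting finitely many rounds. For $\omega\in\Omega_1\times\Omega_2$, let $f_{pq}(\omega)$ be the probability of $E_{pq}$ when the joint chain starts at $\omega$. Put
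$$S_{pq}=\{\omega:f_{pq}(\omega)>1/(r+1)\}.$$
Since $\sum_{p,q}f_{pq}(\omega)\le1$, each $\omega$ belongs to at most $r$ of these sets. Therefore
$$\sum_{p,q\in P}|S_{pq}|\le r\,c_1c_2.\tag1$$

**Step 3.** Start the chain as in the game $(p,q)$. The event $E_{pq}$ has probability at least $\rho$. By the strong Markov property, the probability that the chain is ever outside $S_{pq}$ and $E_{pq}$ occurs is at most $1/(r+1)$. So with probability at least $\alpha=\rho-1/(r+1)>0$, the event $E_{pq}$ occurs and the chain never leaves $S_{pq}$. In that case $L_1$ visits $F_q=\pi_1^{-1}(J(q))$ without leaving the projection of $S_{pq}$ on $\Omega_1$.

For fixed $p$, the starting state of $L_1$ does not depend on $q$, and the sets $F_q$ are disjoint. Put $N=|P|$ and $\kappa=\lfloor\log_2N-2\log_2\log_2N\rfloor$. By Lemma 2, the number of $q$ with $|S_{pq}|\le\kappa$ is at most $\kappa2^\kappa/\alpha=o(N)$. Then (1) gives
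$$r\,c_1c_2\ge(1-o(1))N^2\log_2N=(1-o(1))\Lambda(\varepsilon).\qquad∎$$

The upper bound rests on the following improvement of Example 1.

**Lemma 3** *Fix an integer $r\ge1$ and $\eta>0$. There is $K$ such that the following holds for all large $N$ and all positive integers $u,v$ with $uv\ge(1+\eta)\log_2N$. There are two automata, with at most*
$$\big((1+\eta)u/r+K\big)N\qquad\text{and}\qquad\big((1+\eta)v+K\big)N$$
*states, each having entry states and exit states labeled $1,\dots,N$. From entry states $x$ and $y$ they reach exit states in $O(\log N)$ rounds. The first exits at $y$, and the second exits at $x$ with probability at least $1/r$. If $r=1$, all transitions are deterministic.*

**Proof.** Choose a large even number $k\ge6$ and a large integer $M$, depending only on $r$ and $\eta$. Transitions that are not specified below are arbitrary.

**Step 1. Encoding.** Let $W_\ell$ be the set of binary words of length $\ell$ that do not contain $0^k$, and let $w_\ell=|W_\ell|$. Appending a 1 and then $j-1$ arbitrary letters shows that
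$$w_{\ell+j}\ge2^{j-1}w_\ell\qquad(1\le j\le k).\tag2$$
Let $V_\ell\subset W_\ell$ consist of the words that neither begin nor end with $0^{k/2}$. A concatenation of two such words does not contain $0^k$. By (2), for $\ell\ge k$,
$$|V_\ell|\ge w_\ell-2w_{\ell-k/2}\ge(1-2^{2-k/2})w_\ell\ge w_\ell/2.$$

Take the largest $\ell$ with $|V_\ell|\le N/M$. Then $|V_\ell|\ge w_{\ell+1}/4>N/(4M)$. Put $B=\lceil N/(r|V_\ell|)\rceil$. We have $B\le4M$ and $B|V_\ell|\le N/r+N/M$. Also, (2) gives $w_\ell\ge2^{(k-1)\lfloor\ell/k\rfloor}$. For $k$, $M$ and then $N$ large enough, it follows that
$$Bw_\ell\le(1+\eta)N/r,\qquad\ell\le(1+\eta)\log_2N\le uv.\tag3$$

Encode the labels injectively in $V_\ell\times\{1,\dots,B\}\times\{1,\dots,r\}$. Player 1 discards her third coordinate. Each player puts her first coordinate in a *register*, and we call the rest of what she holds her *tag*. Denote the initial registers by $X$ and $Y$.

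**Step 2. Shifts.** For $0\le t\le\ell$, say that the registers are in *position $t$* if they hold letters $t+1,\dots,t+\ell$ of $XY$ and of $YX$, respectively. Both words then belong to $W_\ell$. In a *shift*, a player plays the first letter of her register, deletes it, and appends the opponent's action. If both players shift, the position increases by one. In position $\ell$ the words have been exchanged.

**Step 3. Ticks.** A regular state of player 2 consists of a register in $W_\ell$, her tag, and a count in $\{0,\dots,v-1\}$, initially zero. She shifts in every round, with one exception. If her new register would have the form $T10^k$, she replaces it by $1^{k+1}T$ and increases the count by one.

Suppose that the registers are in position $t\le\ell-k-1$. Write them as $H_1T_1$ and $H_2T_2$, where each $H_i$ has length $k+1$. A *tick* of player 1 lasts $2(k+1)$ rounds:

- In the first half she plays $10^k$ and records the opponent's actions, which spell $H_2$. At the end of this half player 2 applies her exception, and her register becomes $1^{k+1}T_2$.
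- In the second half player 1 plays $H_1$ and player 2 plays $1^{k+1}$. The register of player 2 becomes $T_2H_1$. Player 1 then sets her own register to $T_1H_2$.

The position is now $t+k+1$. Every register stored by player 2 during the tick is a block of consecutive letters of $H_2T_210^{k-1}$ or of $1^{k+1}T_2H_1$. Neither word contains $0^k$. So her register stays in $W_\ell$, and the exception applies exactly once in each tick and never between ticks.

**Step 4. Stopping.** Write
$$\ell-(k+1)=(v'-1)(u+k+1)+f,\qquad0\le f\le u+k.$$
By (3), $1\le v'\le v$. Player 1 performs $f$ shifts and a tick, and then repeats blocks of $u$ shifts and a tick. She counts only the shifts that remain before the next tick. After $v'$ ticks the position is $\ell$.

When the exception applies for the $v'$-th time, player 2 enters a closing routine instead of a regular state. She counts the remaining $k+1$ rounds of the tick herself, records $H_1$, and plays zeros instead of ones. This tells player 1 that the tick is the last one. The players then exchange tags in a fixed number of rounds. Player 1 now knows $y$. Player 2 guesses the discarded coordinate uniformly, and so obtains $x$ with probability at least $1/r$. Since $v'(k+1)\le\ell$, the whole procedure takes at most $2\ell+O(1)$ rounds.

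**Step 5. Counting states.** Between ticks, player 1 uses at most $(u+k+1)Bw_\ell$ states. Player 2 has at most $vrBw_\ell$ regular states. The ticks of player 1 and the closing routines of both players have bounded length. Each can be implemented by storing the register and tag at its start, together with the actions observed since. This takes $O(N)$ states. The bounds now follow from (3). ∎

**Proof.** (Theorems 1 and 3, part ii) For Theorem 1 take $r=1$. Let $D_i(z)$ be player $i$'s advantage of action 1 against the mixture $z$. Her starting state records her best replies to the two pure actions, with ties broken in favor of 0, and a label from the set $C$ of Lemma 1.

If the two replies coincide, the label is arbitrary. Otherwise the affine function $D_i$ has a unique zero $p_i\in[0,1]$. Since $|D_i|\le1$ on $[0,1]$, we have $|D_i(z)|\le|z-p_i|/\mu(p_i)$. Her label is a point $z_i\in C\cap J(p_i)$, so that $|D_i(z_i)|<\varepsilon$.

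In the first two rounds each player plays her two replies. If these reveal a pair of actions that are replies to each other, the players play the first such pair forever. This is always the case when one player's replies coincide. Otherwise they run Lemma 3 with $N=|C|$. Each exit state is absorbing and plays its label as a mixture. With probability at least $1/r$, stage play settles on $(z_2,z_1)$, which is a supported $\varepsilon$-Nash equilibrium.

The opening adds $O(N)$ states. Use Lemma 3 with a small $\eta'$ in place of $\eta$, and take $u,v$ as large as $c_1,c_2$ permit. If $c_1,c_2\ge K/\varepsilon$ with $K$ large enough, then
$$uv\ge(1-3\eta')\,r\,c_1c_2/N^2.$$
Since $N^2\log_2N\sim\Lambda(\varepsilon)$, this is at least $(1+\eta')\log_2N$ when $\eta'$ and $\varepsilon$ are small, as Lemma 3 requires. ∎

### 5.2 Theorem 2

Write player 1's payoffs as an $m\times n$ matrix $A$ with rows $A_i$, and write $x$ and $y$ for mixed strategies of players 1 and 2. We describe player 1; player 2 is treated symmetrically. Implied constants do not depend on $\varepsilon$ or on the learning strategies.

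Let $y$ have support $T$, and let $S$ be the set of best replies to it. Call $y$ a *corner* of $A$ if $|S|=|T|$ and the bordered matrix
$$\begin{pmatrix}A_{ST}&\mathbf 1\\ \mathbf 1^{\top}&0\end{pmatrix}\tag4$$
is nonsingular. A corner of $A^0$ extends continuously to a corner $y(A)$ of every nearby matrix $A$, with the same $S$ and $T$.

The next lemma shows that a starting state must remember every corner. The proof forces the corner to be played by completing $A$ to a strategically zero-sum game (see Moulin and Vial [13]).

**Lemma 4** *Fix a corner of $A^0$. Let $(L_1,L_2)$ be $\varepsilon$-convergent, with $\varepsilon$ small. Uniformly over $A$ in a neighborhood of $A^0$, if $s_1(A')=s_1(A)$ then*
$$(A'_i-A'_{i'})\,y(A)=O(\varepsilon)\qquad\text{for all } i,i'\in S.$$

**Proof.** Put $y^*=y(A)$, let $x^*$ be uniform on $S$, and define
$$Z_{ij}=A_{ij}-(x^*A)_j+\mathbb 1\{j\notin T\},\qquad g_2(i,j)=(2-Z_{ij})/3\in[0,1].$$
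Then $(x^*Z)_j=\mathbb 1\{j\notin T\}$. Moreover, $(Zy^*)_i$ is zero for $i\in S$, and is negative and bounded away from zero for $i\notin S$.

Let $(x,y)$ be a supported $\varepsilon$-Nash equilibrium of $(A,g_2)$. Since $A$ and $Z$ differ only by column constants,
$$\max_i(Zy)_i-\min_j(xZ)_j\le4\varepsilon.$$
The maximum is at least $x^*Zy\ge0$, and the minimum is at most $xZy^*\le0$. Hence $(Zy)_i\le4\varepsilon$ for all $i$, and $(xZ)_j\ge-4\varepsilon$ for all $j$.

Averaging the first inequalities with weights $x^*$ gives $0\le x^*Zy\le4\varepsilon$. So $y$ puts mass $O(\varepsilon)$ outside $T$, and $(Zy)_i=O(\varepsilon)$ for $i\in S$. Averaging the second with weights $y^*$ gives $-4\varepsilon\le xZy^*\le0$. So $x$ puts mass $O(\varepsilon)$ outside $S$, and $(xZ)_j=O(\varepsilon)$ for $j\in T$.

The bordered matrix of $Z_{ST}$ is obtained from (4) by subtracting bounded multiples of the last column from the other columns. Its inverse is therefore uniformly bounded. It maps $(y_T-y^*_T,0)$ to a vector of size $O(\varepsilon)$, and its transpose does the same to $(x_S-x^*_S,0)$. Thus $y=y^*+O(\varepsilon)$ and $x=x^*+O(\varepsilon)$. In particular, the support of $x$ contains $S$.

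If $s_1(A')=s_1(A)$, play has the same distribution in $(A,g_2)$ and in $(A',g_2)$. The two games therefore share a supported $\varepsilon$-Nash equilibrium $(x,y)$. For $i,i'\in S$ we get $|(A'_i-A'_{i'})y|<\varepsilon$, and the lemma follows. ∎

**Proof.** (Theorem 2, part i) We find a fixed $d_1$-dimensional ball of parameters for $A$ in which two matrices with the same starting state have parameters at distance $O(\varepsilon)$. Comparing volumes then gives the bound.

**Case $n=2$.** Let $z$ be the probability of the second column. For $p$ near $(1/m,\dots,(m-1)/m)$, let row $i$ pay
$$\frac12+\frac1{2m}\sum_{j<i}(z-p_j).$$
Each $z=p_i$ is a corner with $S=\{i,i+1\}$. By Lemma 4, parameters $p$ and $p'$ with the same starting state satisfy $p_i-p_i'=O(\varepsilon)$ for all $i<m$.

**Case $n\ge3$.** Say that row $i$ is *linked* to row $m$ for each $i<m$, and to row $i+1$ for each $i<m-1$.

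*Claim 1.* There is a matrix $A^0=\frac12+M^0$, with entries in $(0,1)$ and $M^0_m=0$, such that:

a) any two linked rows are distinct, and are the only best replies to some fully mixed $y$;

b) $M^0_i$ and $M^0_{i+1}$ are linearly independent for $i<m-1$;

c) every vertex of every best reply region is a corner.

To prove this, choose an affine map $y\mapsto(a,b)\in\mathbb R^2$ under which the image of the fully mixed strategies contains $[0,m^2]^2$. This is possible because $n\ge3$. For $i<m$ and a small $\tau>0$, define
$$M^0_iy=\tau(2ia-b-i^2).$$
At $(a,b)=(i,i^2)$ the best replies are exactly $i$ and $m$. For $i<m-1$, at $(i+\frac12,0)$ they are exactly $i$ and $i+1$. So a) and b) hold, and both persist under small perturbations.

Perturb $A^0$ so that all matrices (4) with $|S|=|T|$, and all matrices $(A^0_{ST}\ \ \mathbf 1)$ with $|S|=|T|+1$, are nonsingular. This is possible because each determinant is a nonzero polynomial. Then add column constants to restore the last row, which preserves these conditions. The second condition implies $|S|\le|T|$ at every $y$. At a vertex we also have $|S|\ge|T|$, since otherwise $y$ could move in both directions along a line while keeping its support and its best replies. This gives c) and proves the claim.

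Let $\mathcal M$ be the space of $m\times n$ matrices with last row zero. For $M\in\mathcal M$ near $M^0$, define a linear map $\Phi_M$ on $\mathcal M$. The coordinates of $\Phi_M(D)$ are the numbers $(D_i-D_{i'})\,y(\frac12+M)$, taken over the finitely many corners of $A^0$ and all $i,i'$ in the corresponding sets $S$. This map depends continuously on $M$, and $\Phi_M(M)=0$.

*Claim 2.* The kernel of $\Phi_{M^0}$ is the line spanned by $M^0$.

Let $D$ be in the kernel, and let rows $i$ and $i'$ be linked. By a), the vertices of the common face of their best reply regions span the hyperplane orthogonal to $M^0_i-M^0_{i'}$. By c), $D_i-D_{i'}$ vanishes on these vertices. It is therefore a multiple of $M^0_i-M^0_{i'}$.

The links to row $m$ give $D_i=\lambda_iM^0_i$. The other links say that $\lambda_iM^0_i-\lambda_{i+1}M^0_{i+1}$ is a multiple of $M^0_i-M^0_{i+1}$. By b), $\lambda_i=\lambda_{i+1}$, which proves the claim.

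Let $H$ be a complement of this line in $\mathcal M$. Its dimension is $(m-1)n-1$. By Claim 2 and continuity, there is $\sigma>0$ with $\|\Phi_M(D)\|\ge\sigma\|D\|$ for all $D\in H$ and all $M$ near $M^0$. Suppose that $M,M'\in M^0+H$ are near $M^0$ and give the same starting state. Then Lemma 4 yields
$$\sigma\|M'-M\|\le\|\Phi_M(M'-M)\|=\|\Phi_M(M')\|=O(\varepsilon).\qquad∎$$

**Proof.** (Theorem 2, part ii) Put $\nu=\min\{m,n\}$. Since $(m,n)\ne(2,2)$, we have $d_1,d_2\ge\nu$.

**Step 1.** We choose a proxy $\tilde A$ for $A$. If $n=2$, let $\tilde A=A$. If $n\ge3$, subtract the last row of $A$ from every row. Write the result as $\lambda\hat A$, where $0\le\lambda\le1$ and $\hat A$ lies on the unit sphere of $\mathcal M$ in the maximum norm. This sphere has an $\varepsilon/8$-net of size $O(\varepsilon^{-d_1})$. Let $\tilde A$ be a point of the net nearest to $\hat A$.

**Step 2.** Let $S$ be a nonempty set of rows and $T$ a nonempty set of columns. Call $(S,T)$ *feasible* for player 1 if there is a *witness* $y$, supported in $T$, to which all rows in $S$ are best replies under $\tilde A$.

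If $n\ge3$, the columns of $\tilde A$ lie in a space of dimension $m-1$. Carathéodory's theorem then gives a witness with at most $\nu$ actions in its support. If $n=2$, choose the witness among the two pure actions and the at most $m-1$ kinks of $y\mapsto\max_iA_iy$.

Round each witness to a mixed strategy whose probabilities are multiples of $1/\lceil8n/\varepsilon\rceil$, without enlarging its support and with $\ell_1$-error at most $\varepsilon/8$. Against the rounded witness, every row in $S$ loses at most $\varepsilon/2$ under $A$. There are $O(\varepsilon^{-(\nu-1)})$ possible rounded witnesses.

The starting state of player 1 is the table of her feasible pairs and their rounded witnesses. For $n\ge3$ the table is a function of $\tilde A$. For $n=2$ it is determined by at most $m-1$ rounded kinks and a bounded amount of further information. In both cases there are $O(\varepsilon^{-d_1})$ tables.

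**Step 3.** In a bounded number of rounds, the players announce which pairs are feasible for them. This multiplies their numbers of states by a constant. Some pair is feasible for both, namely the supports of a Nash equilibrium of the game formed by the two proxies. They select the first common pair $(S,T)$, and each forgets everything except her rounded witness for it.

They exchange the witnesses as in Example 1. This takes
$$O\big(\varepsilon^{-(\nu-1)}\log(1/\varepsilon)\big)=o(\varepsilon^{-d_i})$$
additional states for player $i$. Each then plays the witness she has received, forever. The two strategies are supported in $S$ and $T$, so by Step 2 they form a supported $\varepsilon$-Nash equilibrium. ∎
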